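# Partial Symmetry Determines the Sample Complexity of Permutation-Equivariant Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning algorithms are equivariant under permutations of the input coordinates. Examples include fully connected networks trained by SGD or Adam from an i.i.d. initialization. This symmetry is known to cost samples on certain specially constructed tasks. We determine its cost for every target and every exchangeable input distribution. Partition the $d$ coordinates into blocks so that the target is nearly invariant under even permutations within each block. Up to factors depending only on the accuracy, the optimal sample complexity is the smallest logarithmic index of a subgroup obtained in this way. The result needs no smoothness or degree assumption, covers the whole range from $O(1)$ to $\Theta(d\log d)$ samples, and extends to signed permutations. Its main ingredient is an analogue of Chang's lemma for the symmetric group, valid in every orthogonal representation and at every density.

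## 1 Introduction

An algorithm that treats all input coordinates alike has to find out from the data which coordinate plays which role. Fully connected networks with an i.i.d. first layer are of this kind when trained by SGD, AdaGrad or Adam [17, 1]. Permuting the coordinates of all training and test points does not change the law of their predictions, so they cannot learn a target without learning all its permuted copies equally well. This line of argument goes back to Ng [20], and it is a standard explanation for the sample advantage of convolutional architectures.

One kind of target clearly avoids much of this cost. If the target is symmetric within each of a few blocks of coordinates, then it has few permuted copies. It is less clear whether any other target avoids it. Learning only requires many copies to be *close* to each other, and the permutations that nearly preserve a function need not form a group. The classical theory of large subgroups of $S_d$ therefore does not apply.

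Abbe and Boix-Adserà [1] ask for a quantitative account of the limitations that symmetry imposes on such algorithms. For sample complexity under permutation equivariance, the existing lower bounds concern particular tasks, and to our knowledge no description of the easy targets was available. We show that block symmetry is the only way to save samples. Our contributions are as follows.

- We prove that, for every target $f$, sample size $n\ge1$ and budget $L\ge2$,
$$\mathsf{App}(f,L)-\frac{Cn}{L}\;\le\;\mathsf{Risk}(f,n)\;\le\;\mathsf{App}(f,L)+\frac{CL}{n}.$$
Here $\mathsf{Risk}$ is the error of the best equivariant algorithm, $\mathsf{App}$ is the error of the best approximation by a function invariant under a block subgroup of index at most $e^L$, and $C$ is an absolute constant.
- We prove a structure theorem for approximate symmetry. If an $e^{-K}$ fraction of $S_d$ moves a unit vector by at most $\epsilon$, then the vector is $(\epsilon+\delta)$-close to one fixed by a block subgroup of index $e^{O((K+1)/\delta^2)}$. There is no restriction on $K$.
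- We identify the targets learnable from $O(1)$, $O(k\log d)$ and $O(d)$ samples. We also exhibit a convolutional target that needs $\Omega(d\log d)$ samples. This improves the $\Omega(d)$ separation of [17] to the largest order possible for a single target.

## 2 Related Work

Ng [20] used the symmetry of an algorithm to prove sample lower bounds. Li, Zhang and Arora [17] reduced equivariant learning of a target to ordinary learning of its orbit. They constructed a task requiring $\Omega(d^2)$ samples under rotation equivariance, and one requiring $\Omega(d)$ samples under permutation equivariance. Further separations on specific tasks appear in [23, 16, 18]. Abbe and Boix-Adserà [1] characterize weak learnability by noisy gradient descent in polynomial time, which is a computational question.

By the reduction of [17] and the theorem of Benedek and Itai [4], the sample complexity is governed by the covering numbers of the orbit. The remaining question, which we answer, is which functions have orbits with small covering numbers.

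For exact symmetry, Chakraborty et al. [8] showed that a Boolean function with polynomially many distinct permuted copies is symmetric in all but boundedly many variables. These partially symmetric functions were also studied by Blais, Weinstein and Yoshida [5]. For sets that are not groups, the closest work is that of Keevash and Lifshitz [15]. They use hypercontractivity to prove Bogolyubov-type and diameter theorems for sets of permutations of density at least $e^{-cd}$ (or larger, depending on the statement). Their structured objects are pointwise stabilizers of sets of coordinates, and we expect that their methods could also give our lower bound when $n\le d^{1-c}$. Pointwise stabilizers no longer suffice at density $2^{-d}$, as $S_{d/2}\times S_{d/2}$ shows. Our argument does not use hypercontractivity and applies down to density $1/d!$.

Our structure theorem has the form of Chang's lemma for abelian groups [9], and its proof uses several known ideas. These are the sampling argument of Croot and Sisask [10], Bochert's construction of 3-cycles by commutators [6] (adapted to sets in [13]), Natarajan's notion of shattering [19], and rejection sampling with shared randomness [12]. We also decompose a measure into spectrally independent pieces, in the sense of [2]. Related entropy-efficient decompositions are due to Eldan [11] and Austin [3].

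## 3 Preliminaries

Logarithms are natural. The notation $\lesssim$ and the letters $C,c$ refer to absolute constants. For a probability measure $\nu$ on a finite set, $D(\nu)$ is its relative entropy with respect to the uniform measure.

### 3.1 Learning with equivariant algorithms

**Learning problem.** Let $G$ be either $S_d$ or the group $S_d^\pm=\{\pm1\}^d\rtimes S_d$ of signed permutations. It acts measurably on an input space $\mathcal X$, and the law of the input $X$ is $G$-invariant. For $G=S_d$, examples are exchangeable vectors, exchangeable sequences of tokens, and exchangeable random graphs on $d$ vertices.

Labels satisfy $Y\in\{-1,1\}$, and the *target* is $f(x)=\mathbb E[Y\mid X=x]$. Norms of functions are taken in $L^2$ of the input law. The group acts orthogonally on this space by $(gf)(x)=f(g^{-1}x)$.

**Equivariant algorithms.** A possibly randomized algorithm is *$G$-equivariant* if, for every $g\in G$, its prediction at $gx$ from the data $(gx_i,y_i)_{i\le n}$ has the same law as its prediction at $x$ from $(x_i,y_i)_{i\le n}$. Set
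$$\mathsf{Risk}(f,n):=\inf\ \mathbb E\|\hat f-f\|^2,$$
where the infimum is over equivariant algorithms and $\hat f$ is the output on $n\ge1$ i.i.d. examples. The algorithm may be designed for $f$. Without equivariance the infimum would be zero, so $\mathsf{Risk}$ measures the cost of symmetry alone.

### 3.2 Partial and approximate symmetry

**Block subgroups.** For $B\subseteq[d]$, let $\mathrm{Sym}(B)$ and $\mathrm{Alt}(B)$ consist of the permutations and the even permutations supported in $B$. The *block subgroups* of $S_d$ are the groups
$$\mathrm{Alt}(\mathcal P):=\prod_{B\in\mathcal P}\mathrm{Alt}(B),\qquad \mathcal P\text{ a partition of }[d].$$
Let $E(B)$ be the group of sign changes of an even number of coordinates in $B$. The block subgroups of $S_d^\pm$ are the conjugates of $E(B)\rtimes\mathrm{Alt}(\mathcal P)$, where $B\in\mathcal P$ or $B=\emptyset$.

Write $\mathsf{cost}(H):=\log[G:H]$. For $G=S_d$ and any positive weights with $\sum_Bq_B\le1$,
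$$\sum_{B\in\mathcal P}|B|\log\frac d{|B|}-d\;\le\;\mathsf{cost}(\mathrm{Alt}(\mathcal P))\;\le\;\sum_{B\in\mathcal P}|B|\log\frac1{q_B}+d.\tag{3.1}$$
The first inequality follows from $d!\ge(d/e)^d$, and the second from the multinomial theorem.

**Approximation error.** Let $G$ act orthogonally on a real Hilbert space. For a subgroup $H$, let $\Pi_H$ be the average over $H$, which is the orthogonal projection onto the $H$-fixed vectors. Put $\mathsf{dist}(v,H):=\|v-\Pi_Hv\|$. For $L\ge2$, define
$$\mathsf{App}(f,L):=\min\{\mathsf{dist}(f,H)^2:\ H\text{ a block subgroup},\ \mathsf{cost}(H)\le L\}.$$
Permutation groups $H_i$ with disjoint supports have commuting projections, so
$$\mathsf{dist}\Big(v,\prod_iH_i\Big)^2\le\sum_i\mathsf{dist}(v,H_i)^2.\tag{3.2}$$

**Approximate stabilizers.** Let $\ell_v(g):=\|gv-v\|$. This function is subadditive, is unchanged by inversion, and satisfies
$$\mathsf{dist}(v,H)\le\max_{h\in H}\ell_v(h)\le2\,\mathsf{dist}(v,H).$$
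We use a Hilbert space version of the $\epsilon$-stabilizer and its density from [22]:
$$\mathsf{Stab}_\epsilon(v):=\{g:\ell_v(g)\le\epsilon\},\qquad\mathsf{Dens}_H(v,\epsilon):=\frac{|\mathsf{Stab}_\epsilon(v)\cap H|}{|H|}.$$
Translating a left coset of $H$ on which $\mathsf{Stab}_\epsilon(v)$ is densest gives
$$\mathsf{Dens}_H(v,2\epsilon)\ge\mathsf{Dens}_G(v,\epsilon).\tag{3.3}$$
For $K\ge1$, call $v$ *$K$-almost periodic* for $G$ if $\mathsf{Dens}_G(v,\epsilon)\ge e^{-K/\epsilon^2}$ for all $\epsilon\in(0,1]$. By (3.3), such a vector is $4K$-almost periodic for every subgroup.

## 4 Structure of large approximate stabilizers

The Bayes predictor for a randomly permuted target is an average of permuted copies of that target. Such averages have large approximate stabilizers at every scale, by the Croot–Sisask argument. Proofs of all statements are in the appendices.

**Proposition 4.1.** *Let $\|f\|\le1$ and let $\nu$ be a probability measure on $G$. Then $v=\mathbb E_{g\sim\nu}\,gf$ is $18(D(\nu)+1)$-almost periodic.*

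The main step turns one large approximate stabilizer into a block symmetry on a random part of the coordinates. For $Z\subseteq[d]$ and a labelling $r:Z\to\{1,2,\dots\}$, let $\mathrm{Alt}(r)$ be the product of the alternating groups on the level sets of $r$.

**Proposition 4.2.** *Suppose $\mathsf{Dens}_{S_d}(v,\epsilon)\ge e^{-K}$. Then there are a random set $Z\subseteq[d]$ and a random labelling $r$ of $Z$ such that*

1. $\mathbb P(t\in Z)\ge1/12$ *for every* $t\in[d]$;
2. $\mathbb E\sum_{t\in Z}\log r(t)\lesssim K+d$;
3. $\mathbb E\,\mathsf{dist}(v,\mathrm{Alt}(r))^2\lesssim\epsilon^2$.

The difficulty is that a permutation may be a product of order $d$ many 3-cycles, and we cannot afford an error $\epsilon$ for each. The proof finds many disjoint 3-cycles such that the whole group they generate lies in $\mathsf{Stab}_{24\epsilon}(v)$. It then makes these 3-cycles weakly dependent. A second moment argument yields a vector near $v$ whose expected squared displacements under the 3-cycles *sum* to $O(\epsilon^2)$.

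We cover all coordinates by repeating Proposition 4.2 at geometrically decreasing values of $\epsilon$. A separate argument removes the additive term $d$.

**Theorem 4.3.** *Let $G$ be $S_d$ or $S_d^\pm$, and let $v$ be $K$-almost periodic for $G$. For every $\delta\in(0,1]$ there is a block subgroup $H$ with*
$$\mathsf{dist}(v,H)\le\delta,\qquad\mathsf{cost}(H)\lesssim K/\delta^2.$$

Taking $\nu$ uniform on $\mathsf{Stab}_\epsilon(f)$ in Proposition 4.1 gives $\|v-f\|\le\epsilon$, and hence the following.

**Corollary 4.4.** *If $\|f\|\le1$ and $\mathsf{Dens}_G(f,\epsilon)\ge e^{-K}$, then for every $\delta\in(0,1]$ some block subgroup $H$ satisfies $\mathsf{dist}(f,H)\le\epsilon+\delta$ and $\mathsf{cost}(H)\lesssim(K+1)/\delta^2$.*

## 5 Risk bounds for equivariant algorithms

A sample of size $n$ carries at most $n$ bits about how the target was permuted. Theorem 4.3 converts this into a lower bound.

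**Theorem 5.1.** *For every target $f$, $n\ge1$ and $L\ge2$,*
$$\mathsf{Risk}(f,n)\ge\mathsf{App}(f,L)-Cn/L.$$

The proof uses the labels only through this information bound. It therefore also covers $Y=f(X)+N(0,1)$ with $\|f\|\le1$.

In the other direction, an algorithm can aggregate the permuted copies of a block-symmetric approximation.

**Proposition 5.2.** *For every target $f$, $n\ge1$ and $L\ge2$,*
$$\mathsf{Risk}(f,n)\le\mathsf{App}(f,L)+8L/n.$$

## 6 Discussion: The sample cost of equivariance

Let $n^*(f,\epsilon)$ be the least $n\ge1$ with $\mathsf{Risk}(f,n)\le\epsilon$, and let $L^*(f,\epsilon)$ be the least $L\ge2$ with $\mathsf{App}(f,L)\le\epsilon$. Take $L$ to be a large constant times $n/\epsilon$ in Theorem 5.1, and $n=\lceil16L/\epsilon\rceil$ in Proposition 5.2. This gives our main result.

**Theorem 6.1.** *Let $G$ be $S_d$ or $S_d^\pm$. For every $G$-invariant input distribution, every target $f$ and every $\epsilon\in(0,1]$,*
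$$\epsilon\,L^*(f,2\epsilon)\;\lesssim\;n^*(f,\epsilon)\;\lesssim\;\epsilon^{-1}L^*(f,\epsilon/2).$$

Say that a sequence of targets $f_d$ is *learnable from $O(m_d)$ samples* if $n^*(f_d,\epsilon)=O_\epsilon(m_d)$ for every $\epsilon>0$.

**Corollary 6.2.** *Let $G=S_d$.*

1. *If $1\le m_d=o(\log d)$, then $(f_d)$ is learnable from $O(m_d)$ samples if and only if $\mathsf{dist}(f_d,\mathrm{Alt}([d]))\to0$. In that case $O(1)$ samples suffice.*
2. *Let $1\le k_d\le d^{1-a}$ for a fixed $a>0$. Then $(f_d)$ is learnable from $O(k_d\log d)$ samples if and only if, for every $\epsilon$, $f_d$ is $\epsilon$-close to a function invariant under the even permutations of all but $O_\epsilon(k_d)$ coordinates.*
3. *The sequence is learnable from $O(d)$ samples if and only if, for every $\epsilon$, $f_d$ is $\epsilon$-close to an $\mathrm{Alt}(\mathcal P)$-invariant function, where the distribution $(|B|/d)_{B\in\mathcal P}$ has entropy $O_\epsilon(1)$.*
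4. *Every sequence is learnable from $O(d\log d)$ samples.*

*For $G=S_d^\pm$ and uniform inputs on $\{\pm1\}^d$, the condition in part 2 becomes closeness to a function of $O_\epsilon(k_d)$ coordinates and the full parity $x_1\cdots x_d$.*

The signed case covers Adam with a symmetric i.i.d. initialization [17]. Appendix B shows that a simple convolutional target attains the order in part 4. It also shows that the analogous characterization by subgroups is false for cyclic shifts.

## 7 Concluding Remarks

We have characterized the sample complexity of permutation-equivariant learning by approximation with block-symmetric functions. Three limitations remain.

- (*Computation*) The algorithm of Proposition 5.2 knows the orbit of the target and need not be efficient. A particular method such as Adam may need more samples.
- (*Non-invariant inputs*) If the input law is not invariant, unlabelled data carry information about the permutation, and our lower bound does not apply.
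- (*Accuracy*) Theorem 6.1 has no dimension-dependent loss, but its two sides differ by a power of $\epsilon$ and a constant factor in the accuracy.

## References

[1] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

[2] N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

[3] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[4] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

[5] E. Blais, A. Weinstein and Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM Journal on Computing*, 2015.

[6] A. Bochert. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Mathematische Annalen*, 1889.

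[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] S. Chakraborty, E. Fischer, D. García-Soriano and A. Matsliah. Junto-symmetric functions, hypergraph isomorphism, and crunching. *CCC*, 2012.

[9] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 2002.

[10] E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis*, 2010.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[12] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

[13] H. Helfgott and Á. Seress. On the diameter of permutation groups. *Annals of Mathematics*, 2014.

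[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[15] P. Keevash and N. Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030, 2023.

[16] A. Lahoti, S. Karp, E. Winston, A. Singh and Y. Li. Role of locality and weight sharing in image-based tasks: a sample complexity separation between CNNs, LCNs, and FCNs. *ICLR*, 2024.

[17] Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

[18] M. A. Mohamadi, Z. Li, L. Wu and D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. *ICML*, 2024.

[19] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

[20] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

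[21] A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Mathematica*, 1996.

[22] M. Petrache and S. Trivedi. Approximation-generalization trade-offs under (approximate) group equivariance. *NeurIPS*, 2023.

[23] Z. Wang and L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. *NeurIPS*, 2023.

## A Proofs

By restricting to the span of an orbit, we may assume that the Hilbert space is finite dimensional. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

### A.1 Proof of Proposition 4.1

Fix $\epsilon\in(0,1]$ and let $k=\lceil8/\epsilon^2\rceil\le9/\epsilon^2$. Let $\mathcal L\subseteq G^k$ consist of the tuples with $\|k^{-1}\sum_ig_if-v\|\le\epsilon/2$. Under $\nu^{\otimes k}$, the square of this norm has mean at most $1/k$, so $\nu^{\otimes k}(\mathcal L)\ge1/2$.

Let $p$ be the uniform measure of $\mathcal L$. Data processing gives $kD(\nu)\ge\frac12\log(1/p)-\log2$, and hence $\log(1/p)\le18(D(\nu)+1)/\epsilon^2$.

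By averaging, there is a tuple $(g_i)$ for which $A=\{g:(gg_1,\dots,gg_k)\in\mathcal L\}$ has density at least $p$ in $G$. Put $w=k^{-1}\sum_ig_if$. Each $g\in A$ satisfies $\|g^{-1}v-w\|\le\epsilon/2$. Thus $AA^{-1}\subseteq\mathsf{Stab}_\epsilon(v)$. ∎

### A.2 Three lemmas

We use the standard fact that 3-cycles whose supports form a connected hypergraph generate the alternating group on its vertices. If there are at most nine vertices, every element of that group is a word of bounded length in these 3-cycles.

For $B\subseteq[d]$, let $\Lambda_B=\sum_\tau(1-\tau)$, where $\tau$ ranges over the 3-cycles supported in $B$. Then $\langle u,\Lambda_Bu\rangle=\frac12\sum_\tau\ell_u(\tau)^2$. So $\Lambda_B$ is positive semidefinite, and its kernel consists of the $\mathrm{Alt}(B)$-fixed vectors. The first lemma is the classical spectral gap for 3-cycles.

**Lemma A.1.** *If $|B|=b\ge3$ and $\tau$ is a uniform 3-cycle in $B$, then $\mathsf{dist}(u,\mathrm{Alt}(B))^2\le\frac b6\,\mathbb E\,\ell_u(\tau)^2$.*

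*Proof.* Identify $B$ with $[b]$. The Jucys–Murphy elements $X_k=\sum_{j<k}(j\;k)$ satisfy $\sum_kX_k^2=\binom b2+\sum_\tau\tau$. On an irreducible representation, $\sum_kX_k^2$ acts as the sum of the squared contents of its Young diagram [21]. For a single row or column this sum is $\sum_{j=0}^{b-1}j^2$, and there $\Lambda_B=0$.

Any other diagram can be built cell by cell from the diagram $(2,1)$, with the $k$-th cell having absolute content at most $k-2$ for $k\ge4$. Its sum is therefore at most $1+\sum_{j=0}^{b-2}j^2$. Hence $\Lambda_B\ge b(b-2)$ on the orthogonal complement of its kernel. There are $b(b-1)(b-2)/3$ three-cycles, and the claim follows. ∎

The second lemma finds a shattered set whose witnesses have nearly full entropy.

**Lemma A.2.** *Let $I\subseteq[d]$ and $\emptyset\ne F\subseteq\mathrm{Sym}(I)$. Let $\sigma$ be uniform in $F$. Independently, let $T$ contain each point of $I$ independently with probability $1/3$. There are random values $y=(y_t)_{t\in T}\in[d]^T$ such that:*

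1. *Almost surely, for every $A\subseteq T$, some $\rho\in F$ agrees with $y$ on $A$ and with $\sigma$ on $T\setminus A$.*
2. $\mathbb E\,D(\mathrm{Law}(y\mid\sigma,T))\le|I|\log d-\log|F|$.

*Proof.* Identify $I$ with $[m]$, and write $\sigma_{>j}=(\sigma(j+1),\dots,\sigma(m))$. We define $y_j$ and a record $R_j$ inductively, starting from an empty record $R_0$. Using fresh randomness, draw $y_j$ from the conditional law of $\sigma(j)$ given $(\sigma_{>j},R_{j-1})$. Obtain $R_j$ from $R_{j-1}$ by appending whether $j\in T$ and, if so, the pair $(\sigma(j),y_j)$.

For part 1, we prove the following by induction on $j$. For every value of $(\sigma_{>j},R_j)$ of positive probability, and every choice of one entry from each recorded pair, some $\rho\in F$ takes the chosen values and has $\rho_{>j}=\sigma_{>j}$.

This is clear for $j=0$. For the inductive step, call $z$ *possible* if $((z,\sigma_{>j}),R_{j-1})$ is a value of $(\sigma_{>j-1},R_{j-1})$ of positive probability. Some $z$ is possible, and if $j\in T$ then both entries of the new pair are possible. Apply the induction hypothesis with the required $z$. The case $j=m$ is part 1.

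For part 2, set
$$\eta_j=\log d-\mathsf H(\sigma(j)\mid\sigma_{>j},R_{j-1}),\qquad D_j=(m-j)\log d-\mathsf H(\sigma_{>j}\mid R_j)\ge0.$$
Given $(\sigma_{>j},R_{j-1})$, the values $\sigma(j)$ and $y_j$ are i.i.d. Therefore
$$\mathsf I\big(\sigma_{>j};(\sigma(j),y_j)\mid R_{j-1}\big)\le2\log d-2(\log d-\eta_j)=2\eta_j.$$
The pair is recorded on an independent event of probability $1/3$, so the chain rule gives $D_j\le D_{j-1}-\eta_j+\frac23\eta_j$. Summing, we get $\frac13\sum_j\eta_j\le D_0=m\log d-\log|F|$.

Finally, given $\sigma$, $T$ and the earlier recorded values, $y_j$ has the law from which it was drawn. That law is independent of the event $j\in T$. By the chain rule, the left side of part 2 equals $\frac13\sum_j\eta_j$. ∎

The third lemma removes strong correlations at the price of a factor two in relative entropy.

**Lemma A.3.** *Every probability measure $\mu$ on $[d]^T$ is a finite mixture $\sum_\alpha p_\alpha\mu^\alpha$, with $p_\alpha>0$, such that:*

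1. $\sum_\alpha p_\alpha\sum_{t\in T}D(\mu^\alpha_t)\le2D(\mu)$, *where $\mu^\alpha_t$ is the $t$-th marginal.*
2. *For $\xi\sim\mu^\alpha$ and any Hilbert space valued functions $\phi_t$,*
$$\mathrm{Var}\Big(\sum_t\phi_t(\xi_t)\Big)\le2\sum_t\mathrm{Var}(\phi_t(\xi_t)).$$

*Proof.* Let $\Phi(\mu)=\frac12\sum_tD(\mu_t)-D(\mu)$. By compactness and Carathéodory's theorem, some finite decomposition of $\mu$ maximizes $\sum_\alpha p_\alpha\Phi(\mu^\alpha)$. Since $D(\mu^\alpha)\ge\sum_tD(\mu^\alpha_t)$, we have
$$-D(\mu)\le\Phi(\mu)\le\sum_\alpha p_\alpha\Phi(\mu^\alpha)\le-\frac12\sum_\alpha p_\alpha\sum_tD(\mu^\alpha_t).$$
This is part 1.

Let $\psi$ be a real function with mean zero under $\mu^\alpha$. For small $s$, splitting $\mu^\alpha$ equally into $(1\pm s\psi)\mu^\alpha$ cannot increase the objective. So the second derivative of $s\mapsto\Phi((1+s\psi)\mu^\alpha)$ at zero is nonpositive, which says
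$$\sum_t\mathbb E\big[\mathbb E[\psi\mid\xi_t]^2\big]\le2\,\mathbb E\psi^2.$$
Take $\psi=\sum_t\phi_t(\xi_t)$ with real centred $\phi_t$. By Cauchy–Schwarz,
$$\mathbb E\psi^2=\sum_t\mathbb E\big[\phi_t\,\mathbb E[\psi\mid\xi_t]\big]\le\Big(\sum_t\mathbb E\phi_t^2\Big)^{1/2}\big(2\,\mathbb E\psi^2\big)^{1/2}.$$
This proves part 2 for real functions. Summing over an orthonormal basis gives the general case. ∎

### A.3 Proof of Proposition 4.2

For $U\subseteq[d]$, let $F_U=\mathsf{Stab}_{2\epsilon}(v)\cap\mathrm{Sym}(U)$. By (3.3) and the inequality $m!\ge d^me^{-d}$,
$$\log|F_U|\ge|U|\log d-(K+d).\tag{A.1}$$

**Step 1: the set $Z$.** Choose independent random sets $I,J\subseteq[d]$, including each point independently with probabilities $1/2$ and $1/3$ respectively. Put $T=I\cap J$. Given $I$, apply Lemma A.2 to $F_I$ and $T$, obtaining $\sigma$ and $y$. Given $J$, choose $h$ uniformly from $F_J$, independently of everything else. Define
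$$Z_0=\{t\in T:h(t)=t\},\qquad Z_1=\{t\in T:h(t)\notin I\},\qquad Z=Z_0\cup Z_1.$$
The set $I$ is independent of $(J,h)$. Thus $\mathbb P(t\in Z\mid J,h)\ge1/4$ whenever $t\in J$, which proves part 1.

Given $J$, we can encode $h$ by its set of fixed points in $J$ and its remaining values. If $\mathrm{fix}(h)$ counts those fixed points, this gives
$$\log|F_J|\le d\log2+\big(|J|-\mathbb E[\mathrm{fix}(h)\mid J]\big)\log d.$$
Together with (A.1),
$$\mathbb E|Z_0|\log d\le K+2d.\tag{A.2}$$

Set $\xi_t=\sigma^{-1}(y_t)$ for $t\in T$, and let $\mu$ be the law of $\xi$ given $(I,J,\sigma,h)$. By Lemma A.2 and (A.1), $\mathbb ED(\mu)\le K+d$. Decompose $\mu$ by Lemma A.3, and choose $\alpha$ with probability $p_\alpha$. Write $w_t=\mu^\alpha_t$ and $\kappa_t=D(w_t)$. Then
$$\mathbb E\sum_{t\in T}\kappa_t\le2(K+d).\tag{A.3}$$
In Steps 2–5 we condition on $(I,J,\sigma,h,\alpha)$.

**Step 2: a group of 3-cycles that nearly fixes $v$.** Fix $\xi$ in the support of $\mu^\alpha$. For each $A\subseteq T$, Lemma A.2 provides $g_A=\sigma^{-1}\rho\in\mathrm{Sym}(I)$ with
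$$\ell_v(g_A)\le4\epsilon,\qquad g_A(t)=\xi_t\ \ (t\in A),\qquad g_A(t)=t\ \ (t\in T\setminus A).$$
Taking $A=T$ shows that the $\xi_t$ are distinct. Taking $A=\{t\}$ shows that either $\xi_t=t$ or $\xi_t\in I\setminus J$.

For $t\in Z_1$ and $a\in I\setminus J$, define the 3-cycle
$$\tau_{t,a}=(a\;\,h(t))(t\;\,h(t)),$$
and put $\tau_{t,t}=1$. The points $t$, $a$ and $h(t)$ lie in the disjoint sets $I\cap J$, $I\setminus J$ and $J\setminus I$. Hence the permutations $\tau_{t,\xi_t}$, $t\in Z_1$, have disjoint supports.

Let $A\subseteq\{t\in Z_1:\xi_t\ne t\}$, $g=g_A$ and $s=\prod_{t\in A}(t\;\,h(t))$. The support of $g$ lies in $A\cup(I\setminus J)$, where $h$ and $s$ agree. Thus $hg^{-1}h^{-1}=sg^{-1}s$. Since $g$ fixes $h(t)$ for $t\in A$,
$$ghg^{-1}h^{-1}=(gsg^{-1})s=\prod_{t\in A}\tau_{t,\xi_t}.$$
This product moves $v$ by at most $12\epsilon$. Every element of the group $\Gamma_\xi$ generated by the $\tau_{t,\xi_t}$ is a product of two such products. Therefore
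$$\mathsf{dist}(v,\Gamma_\xi)\le24\epsilon.\tag{A.4}$$

**Step 3: a nearby vector with small total displacement.** Let $Q_{t,a}=1-\frac13(1+\tau_{t,a}+\tau_{t,a}^2)$. This is an orthogonal projection, and $\ell_u(\tau_{t,a})^2=3\|Q_{t,a}u\|^2$. Define positive semidefinite operators
$$N_\xi=\sum_{t\in Z_1}Q_{t,\xi_t},\qquad\Delta=\mathbb E_{\xi\sim\mu^\alpha}N_\xi.$$
Lemma A.3, applied to $\phi_t(a)=Q_{t,a}u$ for $t\in Z_1$ and $\phi_t=0$ otherwise, gives
$$\mathbb E\|N_\xi u\|^2\le\|\Delta u\|^2+2\langle u,\Delta u\rangle\qquad\text{for every }u.$$
Take $u=(\Delta+2)^{-1}v$. The right side then equals $\theta:=\langle v,\Delta(\Delta+2)^{-1}v\rangle$. Since $N_\xi\Pi_{\Gamma_\xi}=0$, (A.4) yields
$$\theta=\mathbb E\langle v,N_\xi u\rangle=\mathbb E\langle v-\Pi_{\Gamma_\xi}v,N_\xi u\rangle\le24\epsilon\sqrt\theta.$$
So $\theta\le(24\epsilon)^2$. Put $v'=2u$. By the spectral theorem,
$$\|v-v'\|^2\le\theta,\qquad\sum_{t\in Z_1}\mathbb E_{a\sim w_t}\ell_{v'}(\tau_{t,a})^2=3\langle v',\Delta v'\rangle\le6\theta.\tag{A.5}$$

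**Step 4: the labelling.** Let $M_t=e^{2\kappa_t+2}$. Give the private label $r(t)=2t-1$ to each $t\in Z_0$, and to each $t\in Z_1$ with $M_t\ge d/4$. In the latter case $r(t)\le8M_t$.

For each remaining $t\in Z_1$, let $U_t=\{a\ne t:d\,w_t(a)\le M_t\}$. We have $\mathbb E_{a\sim w_t}\log_+(d\,w_t(a))\le\kappa_t+1$. By Markov's inequality, the points with $d\,w_t(a)\le M_t$ have mass at least $1/2$. Each of them has mass less than $1/4$, so $w_t(U_t)\ge1/4$.

Draw one shared sequence $a_1,a_2,\dots$ of independent uniform points of $[d]$. Coordinate $t$ accepts $a_j$ with probability $d\,w_t(a_j)\mathbf 1[a_j\in U_t]/M_t$, using independent coins. Let $j(t)$ be its first accepted index, and set $r(t)=2j(t)$. Then $\mathbb E\,j(t)\le4M_t$, and $a_{j(t)}$ has law $w_t(\cdot\mid U_t)\le4w_t$.

Thus $\mathbb E\log r(t)\le\log(8M_t)\le2\kappa_t+5$ for every $t\in Z_1$. Removing the conditioning and using (A.2) and (A.3) proves part 2.

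**Step 5: invariance within level sets.** Let $B$ be a level set with at least three points. Its label is even, say $2j$, and $a=a_j$ lies in $I\setminus J$. For distinct $t_1,t_2,t_3\in B$, the supports of the three cycles $\tau_{t_i,a}$ all contain $a$. So $(t_1\,t_2\,t_3)$ is a word of bounded length in them, and
$$\ell_{v'}((t_1\,t_2\,t_3))^2\lesssim\sum_{i=1}^3\ell_{v'}(\tau_{t_i,a})^2.$$
Averaging over triples and applying Lemma A.1,
$$\mathsf{dist}(v',\mathrm{Alt}(B))^2\lesssim\sum_{t\in B}\ell_{v'}(\tau_{t,a_{j(t)}})^2.$$
Smaller level sets have trivial alternating groups. Sum over $B$ using (3.2), and take expectations. Since the law of $a_{j(t)}$ is at most $4w_t$, (A.5) gives $\mathbb E\,\mathsf{dist}(v',\mathrm{Alt}(r))^2\lesssim\theta$. As $\|v-v'\|^2\le\theta\lesssim\epsilon^2$, part 3 follows. ∎

### A.4 Proof of Theorem 4.3

We first prove the bound with an additive term $d$.

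**Lemma A.4.** *If $v$ is $K$-almost periodic for $S_d$ and $\delta\in(0,1]$, then some partition $\mathcal P$ satisfies $\mathsf{dist}(v,\mathrm{Alt}(\mathcal P))\lesssim\delta$ and $\mathsf{cost}(\mathrm{Alt}(\mathcal P))\lesssim K/\delta^2+d$.*

*Proof.* For $k\ge1$, let $\epsilon_k=0.98^k\delta$. Draw independent pairs $(Z^k,r_k)$ from Proposition 4.2 with parameters $\epsilon_k$ and $K/\epsilon_k^2$. Let $k(t)$ be the first $k$ with $t\in Z^k$, so that $\mathbb P(k(t)\ge k)\le(11/12)^{k-1}$. Partition $[d]$ according to the value of $(k(t),r_{k(t)}(t))$.

The alternating groups on the parts with $k(t)=k$ generate a subgroup of $\mathrm{Alt}(r_k)$. By (3.2),
$$\mathbb E\,\mathsf{dist}(v,\mathrm{Alt}(\mathcal P))^2\lesssim\sum_k\epsilon_k^2\lesssim\delta^2.$$
In (3.1), give the part indexed by $(k,r)$ the weight $2^{-k-1}r^{-2}$. We have $\mathbb E\,k(t)\le12$, and the event $k(t)\ge k$ is independent of $(Z^k,r_k)$. Hence
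$$\mathbb E\,\mathsf{cost}(\mathrm{Alt}(\mathcal P))\lesssim d+\sum_{k\ge1}\Big(\frac{11}{12}\Big)^{k-1}\Big(\frac K{\epsilon_k^2}+d\Big)\lesssim\frac K{\delta^2}+d,$$
because $11/12<0.98^2$. By Markov's inequality, some outcome satisfies both bounds up to a factor three. ∎

The next lemma enlarges a block of linear size.

**Lemma A.5.** *For every $\beta\in(0,1)$ there are $c_\beta,C_\beta>0$ with the following property. Suppose $\mathsf{Dens}_{S_d}(v,\delta)\ge e^{-\kappa}$ with $1\le\kappa\le c_\beta d$, and let $B\subsetneq[d]$ have $|B|\ge\beta d$. Then some $B'\supseteq B$ satisfies*
$$\mathsf{dist}(v,\mathrm{Alt}(B'))\le C_\beta\big(\mathsf{dist}(v,\mathrm{Alt}(B))+\delta\big),\qquad(d-|B'|)\log\frac{ed}{d-|B|}\le C_\beta\kappa.$$

*Proof.* In this proof, implied constants may depend on $\beta$. Taking $c_\beta$ small makes $d\ge1/c_\beta$ as large as needed. We use that the exponential moments of a sum sampled without replacement are at most those for sampling with replacement [14, Theorem 4].

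A uniform $g\in S_d$ has $|gB\cap B|<\beta^2d/2$ with probability at most $e^{-\beta^4d/2}$. For $c_\beta\le\beta^4/4$, the set
$$S=\{g\in\mathsf{Stab}_\delta(v):|gB\cap B|\ge\beta^2d/2\}$$
therefore has density at least $e^{-\kappa}-e^{-2\kappa}\ge e^{-2\kappa}$. From now on let $g$ be uniform in $S$, and define
$$R=\{i\notin B:\mathbb P(i\in gB)<\beta/2\},\qquad B'=[d]\setminus R.$$

*Size of $R$.* Put $\gamma=|B|/d$. For $s>0$, Jensen's inequality and comparison with a uniform permutation give
$$e^{-s\beta|R|/2}\le\mathbb E\,e^{-s|R\cap gB|}\le e^{2\kappa}(1-\gamma+\gamma e^{-s})^{|R|}.$$
Optimizing over $s$ yields $|R|\,\mathrm{kl}(\beta/2\,\|\,\gamma)\le2\kappa$, where $\mathrm{kl}$ is binary relative entropy. This divergence is at least $\beta^2/2$ by Pinsker's inequality. It is also at least $\frac12\log\frac1{1-\gamma}-\log2$. Hence it is $\gtrsim\log\frac e{1-\gamma}$, which proves the second claim.

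*Comparison of 3-cycles.* Let $B_g=gB\cap B'$. We claim that, as quadratic forms,
$$\Lambda_{B'}\lesssim\Lambda_B+\mathbb E\,\Lambda_{B_g}.\tag{A.6}$$
Independently for each $i\in B'$, choose a set $W_i$ as follows. If $i\in B$, let $W_i=B$. Otherwise let $W_i$ be distributed as $B_g$ conditioned on $i\in gB$. Then choose a uniform pair of distinct points $a_i,b_i\in(W_i\cap B)\setminus\{i\}$. This set has $\gtrsim d$ elements, and the conditioning event has probability at least $\beta/2$. Thus $\mathbb P(a_i=a)\lesssim1/d$, and
$$\mathbb P(a_i=a,\ b_i=b)\lesssim d^{-2}\big(\mathbf 1[i,a,b\in B]+\mathbb P(i,a,b\in B_g)\big).$$

For distinct $i,j,k\in B'$, the points $a_i,a_j,a_k$ are distinct with probability at least $1/2$. On that event, the four 3-cycles on the right below have connected supports on at most nine points, so for every vector $u$,
$$\ell_u((i\,j\,k))^2\lesssim\ell_u((a_i\,a_j\,a_k))^2+\sum_{t\in\{i,j,k\}}\ell_u((t\,a_t\,b_t))^2.$$
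Take expectations on this event and sum over $i,j,k$. The first term contributes $\lesssim\langle u,\Lambda_Bu\rangle$. The others contribute $\lesssim\langle u,(\Lambda_B+\mathbb E\Lambda_{B_g})u\rangle$. This proves (A.6).

*Comparison of projections.* The operator $\Lambda_{B'}$ commutes with $\mathrm{Sym}(B')$. Consider one of its eigenspaces, with eigenvalue $\lambda>0$. For $U\subseteq B'$, the operator $\Lambda_U$ preserves this space, is at most $\lambda$ on it, and annihilates the $\mathrm{Alt}(U)$-fixed vectors. Thus $\Lambda_U\le\lambda(1-\Pi_{\mathrm{Alt}(U)})$ there. Dividing (A.6) by $\lambda$ and summing over these eigenspaces gives
$$\mathsf{dist}(v,\mathrm{Alt}(B'))^2\lesssim\mathsf{dist}(v,\mathrm{Alt}(B))^2+\mathbb E\,\mathsf{dist}(v,\mathrm{Alt}(B_g))^2.$$
Finally, $\mathsf{dist}(v,\mathrm{Alt}(B_g))\le\mathsf{dist}(g^{-1}v,\mathrm{Alt}(B))\le\mathsf{dist}(v,\mathrm{Alt}(B))+\delta$. ∎

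*Proof of Theorem 4.3.* Put $\kappa=K/\delta^2\ge1$. It suffices to find $H$ with $\mathsf{dist}(v,H)\lesssim\delta$ and $\mathsf{cost}(H)\lesssim\kappa$, since we may then divide $\delta$ by a constant.

**The case $G=S_d$.** Let $c_0\le1$ be a small constant. If $\kappa\ge c_0d$, Lemma A.4 suffices. Otherwise that lemma gives a partition of cost at most $C_1d$, where $C_1$ does not depend on $c_0$. By (3.1), its largest part $B_0$ has size at least $\beta d$, where $\beta=e^{-C_1-1}$. Choose $c_0\le c_\beta$.

Apply Lemma A.5 twice to obtain $B_0\subseteq B_1\subseteq B_2$ with $\mathsf{dist}(v,\mathrm{Alt}(B_i))\lesssim\delta$. If one of these sets equals $[d]$, stop and take $H=\mathrm{Alt}([d])$. Otherwise, the numbers $j_i=d-|B_i|$ satisfy $j_2\le j_1\lesssim\kappa$ and $j_2\log(ed/j_1)\lesssim\kappa$. Therefore
$$\log\binom d{j_2}\le j_2\log\frac{ed}{j_1}+j_2\log\frac{j_1}{j_2}\le j_2\log\frac{ed}{j_1}+j_1\lesssim\kappa.$$

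The vector $v$ is $4K$-almost periodic for $\mathrm{Sym}([d]\setminus B_2)$. Applying Lemma A.4 to this group gives a partition $\mathcal P'$ of $[d]\setminus B_2$ with $\mathsf{dist}(v,\mathrm{Alt}(\mathcal P'))\lesssim\delta$. Its logarithmic index in that group is $\lesssim\kappa+j_2\lesssim\kappa$.

Take $H=\mathrm{Alt}(\mathcal P'\cup\{B_2\})$. Its distance from $v$ is $\lesssim\delta$ by (3.2). Its cost is the logarithmic index just bounded plus $\log\binom d{j_2}+\log2$, which is $\lesssim\kappa$.

**The case $G=S_d^\pm$.** Restricting to $S_d$, the first case gives $\mathcal P$ with $\mathsf{dist}(v,\mathrm{Alt}(\mathcal P))\le\delta$ and $\log[S_d:\mathrm{Alt}(\mathcal P)]\lesssim\kappa$. Let $c_1$ be a small constant. If $\kappa\ge c_1d$, take $H=\mathrm{Alt}(\mathcal P)$.

Otherwise let $B$ be a largest part. For any partition,
$$[S_d:\mathrm{Alt}(\mathcal P)]\ge2^{(d-|B|)/4}.\tag{A.7}$$
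Indeed, the index is at least $\binom dm\ge2^{\min(m,d-m)}$ whenever a union of parts has size $m$. Take $m=|B|$ if $|B|\ge d/2$, and otherwise a union with $m\in[d/4,3d/4]$. Thus $d-|B|\lesssim\kappa$, and for small $c_1$ the set $B$ is large and has at least $d/2$ elements.

By (3.3), at least an $e^{-\kappa}$ fraction of the sign changes supported in $B$ move $v$ by at most $2\delta$. For small $c_1$ this fraction exceeds $2e^{-|B|/18}$. By Hoeffding's inequality, one of them flips $m$ coordinates, for some $m\in[|B|/3,2|B|/3]$.

Elements of $\mathrm{Alt}(B)$ move $v$ by at most $2\delta$ and act transitively on the $m$-subsets of $B$. So the flip of any such subset moves $v$ by at most $6\delta$. Every even subset of $B$ of size at most $2|B|/3$ is a symmetric difference of two $m$-subsets. Every even subset of $B$ is a disjoint union of two sets of that kind. Hence $\ell_v\le24\delta$ on $E(B)$, and $\ell_v\le26\delta$ on $H=E(B)\rtimes\mathrm{Alt}(\mathcal P)$. Finally,
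$$\mathsf{cost}(H)=\log[S_d:\mathrm{Alt}(\mathcal P)]+(d-|B|+1)\log2\lesssim\kappa.\qquad∎$$

### A.5 Proofs of results from Section 5

*Proof of Theorem 5.1.* If $(X,Y)$ has target $f$, then $(gX,Y)$ has the same input law and target $gf$. An equivariant algorithm therefore has the same risk on all the targets $gf$. Its risk is at least the Bayes risk for the target $\sigma f$, with $\sigma$ uniform in $G$.

Let $\nu$ be the posterior of $\sigma$ given the sample, and let $v=\mathbb E_{g\sim\nu}\,gf$. The Bayes risk is $\|f\|^2-\mathbb E\|v\|^2$. Since the inputs are independent of $\sigma$,
$$\mathbb E\,D(\nu)=\mathsf I(\sigma;Y_1,\dots,Y_n\mid X_1,\dots,X_n)\le n\log2.$$

Fix the sample, and put $\delta^2=C_2(D(\nu)+1)/L$ for a large constant $C_2$. We claim that
$$\|v\|^2\le\|f\|^2-\mathsf{App}(f,L)+\delta^2.\tag{A.8}$$
This is clear if $\delta>1$. Otherwise, Proposition 4.1 and Theorem 4.3 give a block subgroup $H$ with $\mathsf{cost}(H)\le L$ and $\|v\|^2\le\|\Pi_Hv\|^2+\delta^2$. Conjugates of $H$ are block subgroups of the same cost, so by convexity
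$$\|\Pi_Hv\|^2\le\mathbb E_{g\sim\nu}\|\Pi_{g^{-1}Hg}f\|^2\le\|f\|^2-\mathsf{App}(f,L).$$
This proves (A.8). Taking expectations over the sample completes the proof. ∎

*Proof of Proposition 5.2.* Let $H$ attain $\mathsf{App}(f,L)$. The class $\mathcal F=\{g\Pi_Hf:g\in G\}$ consists of at most $e^L$ functions with values in $[-1,1]$. The square loss on $[-1,1]$ is $\frac18$-exp-concave. Hence the exponentially weighted average forecaster with uniform prior on $\mathcal F$ and rate $1/8$ has regret at most $8\log|\mathcal F|$ on every sequence [7, Section 3.3].

Output the average of its $n+1$ predictors based on the first $0,1,\dots,n$ examples. Apply the regret bound to $n+1$ i.i.d. examples, take expectations and use convexity. This gives risk at most $\min_{u\in\mathcal F}\|u-f\|^2+8L/(n+1)$. The algorithm is equivariant because $\mathcal F$ is $G$-invariant. ∎

### A.6 Proof of Corollary 6.2

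By Theorem 6.1, learnability from $O(m_d)$ samples is equivalent to $L^*(f_d,\epsilon)=O_\epsilon(m_d)$ for every $\epsilon$. Part 1 follows because a partition with more than one part has index at least $d$. Part 3 follows from (3.1) with $q_B=|B|/d$. Part 4 follows by taking the partition into singletons.

For part 2, one block together with $j$ singletons costs at most $j\log d+\log2$. Conversely, suppose a partition costs $O(k_d\log d)$ and its largest part omits $j\ge1$ points. By (A.7), $j=O(k_d\log d)$, so $\log(d/j)\ge\frac a2\log d$ for large $d$. The index is at least $\binom dj\ge(d/j)^j$, which gives $j=O(k_d)$.

In the signed case, put $j=d-|B|$. The index of $E(B)\rtimes\mathrm{Alt}(\mathcal P)$ is at least $2^j\binom dj$, and it is at most $4(2d)^j$ when all other parts are singletons. The same argument therefore applies. On the cube, a function is $E(B)$-invariant exactly when it depends only on the coordinates outside $B$ and the full parity. Such a function is also $\mathrm{Alt}(B)$-invariant. ∎

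## B Examples

### B.1 A convolutional target of maximal complexity

Let $d=2m$ with $m$ odd, let $X$ be uniform on $\{\pm1\}^d$, and let
$$f(x)=\mathrm{sign}\Big(\sum_{i=1}^mx_{2i-1}x_{2i}\Big).$$
This is computed by a single filter of width and stride two with a quadratic activation, followed by pooling and a threshold.

**Corollary B.1.** *For $G=S_d$ and large $d$, $\mathsf{Risk}(f,n)\ge1/2$ whenever $n\le c\,d\log d$.*

*Proof.* The degree-two Fourier part of $f$ is $f_2=a\sum_ix_{2i-1}x_{2i}$, where $ma^2\ge2/\pi$ is the degree-one weight of majority. Permutations preserve degree. For $g$ uniform in $H=\mathrm{Alt}(\mathcal P)$, we therefore have
$$\mathsf{dist}(f,H)^2\ge\|f_2\|^2-\mathbb E\langle f_2,gf_2\rangle=a^2\sum_{i=1}^m\mathbb P\big(g\{2i-1,2i\}\text{ is not one of the }m\text{ pairs}\big).$$
Suppose a point of a pair lies in a part of size greater than $100$. Given the image of its partner, its own image is uniform on at least $100$ points. The corresponding probability is then at least $0.99$.

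Let $L=(d\log d)/100$. If $\mathsf{cost}(H)\le L$ and $d$ is large, (3.1) shows that at most $d/90$ points lie in parts of size at most $100$. Thus $\mathsf{App}(f,L)\ge\frac2\pi\cdot\frac{89}{90}\cdot0.99>0.6$. Now apply Theorem 5.1. ∎

### B.2 Even permutations

On $\{\pm1\}^d$, every input has two equal coordinates in any block $B$ with $|B|\ge3$. Invariance under $\mathrm{Alt}(B)$ is then the same as invariance under $\mathrm{Sym}(B)$, so our characterization is in terms of ordinary block-symmetric functions.

For continuous inputs the distinction is needed. On Gaussian inputs, the target $\mathrm{sign}\prod_{i<j}(x_i-x_j)$ has only two permuted copies and can be learned from one example. Yet it is orthogonal to every function fixed by a transposition.

### B.3 Cyclic shifts

Let $d$ be an odd prime, let the group consist of the cyclic shifts, and take standard Gaussian inputs. Consider $f(x)=\mathrm{sign}\sum_j\cos(2\pi j/d)\,x_j$. All shifts of $f$ are halfspaces with normals in one fixed plane, so they are learnable from $O_\epsilon(1)$ samples. Applying a common random shift to the training and test points makes such a learner equivariant.

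However, the only subgroup of index less than $d$ is the whole group, and the average of $f$ over it has absolute value $1/d$ almost everywhere. For this group, approximation by subgroup-invariant functions would predict a sample complexity of order $\log d$. The characterization in Theorem 6.1 thus depends on the structure of the symmetric group.
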